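# A short proof of the convergence theorem for Delaunay-based derivative-free optimization with linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the global convergence theorem of Beyhaghi, Cavaglieri and Bewley for Delaunay-based optimization over a polytope. The hypotheses are theirs: the objective and its interpolants are twice differentiable, the interpolants share a Lipschitz constant, and the exploration weight $K$ dominates the curvature of the interpolation error. The original proof bounds the circumradii of all the triangulations. The present proof instead uses convexity along a single line through the minimizer of the search function. It also shows that, under the same hypotheses, the constant-$K$ algorithm converges without the boundary projections that were introduced to control the circumradii. Two further lemmas give the convergence theorems for adaptive $K$, with the projections retained, assuming only a continuous objective and uniformly Lipschitz interpolants.

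**Keywords** Derivative-free optimization · Delaunay triangulation · Global convergence · Linear constraints

## 1 Introduction

This paper concerns the algorithm developed by Beyhaghi, Cavaglieri and Bewley [3] for the problem

$$\text{minimize } f(x) \text{ over } L=\{x\in\mathbb R^n \mid a_i^Tx\le b_i,\ i=1,\dots,m\}, \tag{1}$$

where $L$ is bounded and only values of $f$ are available. Throughout, $x^*$ denotes a global minimizer of $f$ in $L$.

Response Surface Methods, reviewed in [6], choose each evaluation point by weighing an interpolant $p$ of the known values against a measure $e$ of its uncertainty. In [3], $e$ is a piecewise quadratic defined on a Delaunay triangulation of the datapoints. The next point minimizes $p-Ke$, and is then projected onto the boundary of $L$ if it is poorly situated. The main result of that paper, Theorem 4, states that the best value found tends to $f(x^*)$ if $K$ is large enough and the interpolants are uniformly Lipschitz. Its Theorems 5 and 6 treat an adaptive choice of $K$.

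The proof in [3] rests on a uniform Lipschitz constant for $e$, which is obtained from a uniform bound on the circumradii. This requires the skewness and aspect ratio of $L$, a classification of the simplices of largest circumradius, and an induction on the dimension (Lemmas 7–11 and Theorem 3 there). We know of no other proof for this algorithm.

The closest later work concerns variants which round each new point to a Cartesian grid in a box [1, 2]. Their analysis compares the minimizer of the search function with a grid point at which the same constraints are active, using stationarity and a uniform bound on the Hessians of the surrogates; see Lemmas 3 and 5 of [1], the first of which is credited there to [2]. The idea of comparing points on a common face is taken from that work. It does not by itself prove the theorem of [3], where there is no grid to supply the comparison point and no uniform upper bound on the Hessians.

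The present work shows that neither is needed. Minimality bounds $Ke$ at the minimizer in terms of the Lipschitz constant of $p$ and the distance to a datapoint on the same face. The iteration produces nearby datapoints of this kind on its own, because $L$ has finitely many faces. The circumradius bound of [3] is therefore neither used nor reproved. No lemma of [1–3] is assumed, and the steps which have counterparts in [3] are identified and proved in full.

Section 2 restates the algorithm. Section 3 contains the whole proof of the main theorem. Section 4, which is not needed for that theorem, treats adaptive $K$. Section 5 summarizes the results.

## 2 Setting up the algorithm

As after the initialization in [3], $L$ has dimension $n$ and no constraint is redundant. Let $D$ be the diameter of $L$, let $H_i=\{x\mid a_i^Tx=b_i\}$, and let $A_a(x)=\{i\mid x\in H_i\}$ be the active set at $x\in L$. The smallest face of $L$ containing $x$ is

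$$F(x)=\{y\in L\mid A_a(x)\subseteq A_a(y)\}.$$

Three standard facts are used: there are finitely many faces; each is the convex hull of the vertices of $L$ that it contains; and $\dim F(y)<\dim F(x)$ whenever $A_a(x)\subsetneq A_a(y)$.

**Definition 1** Let $S\subset L$ be a finite set containing the vertices of $L$. A **Delaunay triangulation** of $S$ is a triangulation of $L$, with vertex set $S$, in which no open circumscribed ball contains a point of $S$. For a simplex $T$ with circumcenter $z_T$ and circumradius $r_T$, put

$$e_T(x)=r_T^2-\|x-z_T\|^2 .$$

The **uncertainty function** $e$ equals $e_T$ on $T$. (The proof of Lemma 1 shows that the pieces agree on overlaps.)

The next two definitions restate Definitions 5 and 6 of [3].

**Definition 2** Let $P\in L$ and $i\notin A_a(P)$. The **feasible constraint projection** of $P$ onto $H_i$ starts at $P^1=P$ and repeats the following for $j=1,2,\dots$

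1. Let $E^j$ be the intersection of $H_i$ with all hyperplanes active at $P^j$. If $F(P^j)$ is an edge,¹ or if $E^j$ contains no vertex of $L$, stop. The projection is **incomplete**.
2. Let $R^j$ be the point of $E^j$ nearest to $P^j$. **Move** to the last feasible point $P^{j+1}$ of the segment from $P^j$ to $R^j$. If $P^{j+1}=R^j$, stop. The projection is **complete**, with outcome $R^j$.

¹ In [3], the test is whether $n-1$ constraints are active. The two tests agree when exactly $n$ constraints are active at each vertex, as is taken to be the case in Definition 7 there. The proofs in Sect. 3 hold on any polytope with either test.

A move keeps every active constraint active and activates at least one more. It thus lowers the dimension of the face, so at most $n$ moves can be made in succession.

**Definition 3** Fix $r>1$. A point $P$ is **poorly situated** relative to $S$, for a constraint $i\notin A_a(P)$, if its projection onto $H_i$ is complete and every move satisfies

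$$\|P^j-V\|>r\,\|P^j-R^j\|\quad\text{for all } V\in S\cap E^j. \tag{2}$$

If there is no such $i$, then $P$ is **well situated** relative to $S$. The set $S$ is well situated if each of its points is well situated relative to $S$.

**Algorithm 1** (Adjustment; Algorithm 3 of [3]) *Given $S$ and a point of $L$, repeat the following until the point is well situated relative to $S$: choose a constraint for which it is poorly situated, and replace it by the outcome of the corresponding projection.*

**Algorithm 2** (Algorithm 2 of [3], with adjustment) *Fix $K\ge0$. Form $S^0$ from the vertices of $L$ and finitely many other feasible points, each adjusted by Algorithm 1 as it is added. For $k=0,1,\dots$:*

1. *Construct an interpolant $p^k$ of $f$ on $S^k$, and the uncertainty function $e^k$ of a Delaunay triangulation of $S^k$.*
2. *Find a minimizer $x_k$ over $L$ of the search function $s^k=p^k-Ke^k$.*
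3. *Apply Algorithm 1 to $S^k$ and $x_k$, obtaining $x_k'$. Evaluate $f(x_k')$ and set $S^{k+1}=S^k\cup\{x_k'\}$.*

## 3 Proving convergence for constant $K$

The proof is organized around the distance from $x_k$ to the nearest datapoint *on its own face*,

$$d_k=\operatorname{dist}\big(x_k,\ S^k\cap F(x_k)\big). \tag{3}$$

The set in (3) is nonempty, since it contains a vertex of $L$. We first bound the error in terms of $d_k$, and then show that $d_k\to0$.

### 3.1 Bounding the error at one iteration

The first lemma expresses the classical lifting of a Delaunay triangulation to a paraboloid (see [4, 5], and Lemma 2 of [3]). The second is Lemma 6 of [3]; for affine interpolants, compare [7].

**Lemma 1** *For any $y\in\mathbb R^n$, the function $h_y(x)=e(x)+\|x-y\|^2$ is convex on $L$, affine on each simplex, and equal to $\|v-y\|^2$ at each $v\in S$.*

*Proof* For each simplex $T$, the function $\ell_T(x)=e_T(x)+\|x-y\|^2$ is affine. At the vertices of $T$ we have $e_T=0\ge e_{T'}$ for every simplex $T'$, by the Delaunay property. Hence $\ell_T\ge\ell_{T'}$ throughout $T$, and so $h_y=\max_T\ell_T$ on $L$. □

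**Lemma 2** *Suppose that $f$ and $p^k$ are twice differentiable, and that*

$$K\ge\tfrac12\lambda_{\max}\big(\nabla^2f(x)-\nabla^2p^k(x)\big)\quad\text{for all }x\in L. \tag{4}$$

*Then $s^k(x_k)\le f(x^*)$.*

*Proof* On a simplex containing $x^*$, the function $s^k-f$ has Hessian $\nabla^2p^k-\nabla^2f+2KI$, so it is convex. It vanishes at the vertices of that simplex. Thus $s^k(x_k)\le s^k(x^*)\le f(x^*)$. □

The next lemma takes the place of the circumradius bound. If $e^k(x_k)$ were large compared with $d_k$, then $e^k$ would be rising steeply along the line from the nearby datapoint through $x_k$. A small step beyond $x_k$ would then lower the search function.

**Lemma 3** *If $p^k$ has Lipschitz constant $L_p$, then $Ke^k(x_k)\le L_pd_k+Kd_k^2$.*

*Proof* Drop the index $k$. Choose $y\in S\cap F(x)$ with $\|x-y\|=d$, and put $w=x+t(x-y)$. Every constraint active at $x$ is active at $y$, and hence at $w$. The other constraints are strict at $x$, so $w\in L$ for all small $t>0$.

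Since $x=(w+ty)/(1+t)$ and $h_y(y)=0$, Lemma 1 gives $h_y(w)\ge(1+t)h_y(x)$. As $\|w-y\|=(1+t)d$, this reads

$$e(w)-e(x)\ge t\,\big[e(x)-(1+t)d^2\big].$$

On the other hand, $s(x)\le s(w)$ gives

$$K\,[e(w)-e(x)]\le p(w)-p(x)\le L_p\,t\,d .$$

Combine the two inequalities, divide by $t$, and let $t\to0$. □

### 3.2 Convergence of Algorithm 2

The first half of the following proof is a simplified form of inequality (49) of [3].

**Lemma 4** *However the points $x_k\in L$ are chosen, step 3 of Algorithm 2 ensures that $d_k\to0$. The same is true if the adjustment is omitted, so that $x_k'=x_k$.*

*Proof* Let $V$ be a point of $S^k\cap F(x_k')$ nearest to $x_k'$, and put $\delta_k=\|x_k'-V\|$. Algorithm 1 performs only complete projections and never releases an active constraint. Hence $V$ lies in $F(x_k)$, and in the set $E^j$ of every move made. For each such move, (2) gives

$$\|P^{j+1}-V\|\ge\|P^j-V\|-\|P^j-R^j\|\ge(1-1/r)\,\|P^j-V\|.$$

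There are at most $n$ moves in all (none, if the adjustment is omitted), so

$$d_k\le\|x_k-V\|\le\rho\,\delta_k,\qquad \rho=(1-1/r)^{-n}. \tag{5}$$

Now fix $\varepsilon>0$ and a face $F$. By the definition of $\delta_k$, the points $x_k'$ with $F(x_k')=F$ and $\delta_k\ge\varepsilon$ are pairwise at least $\varepsilon$ apart. Since $F$ is bounded, there are finitely many such $k$. Since there are finitely many faces, $\delta_k\to0$. □

We now obtain Theorem 4 of [3].

**Theorem 1** *Suppose that $f$ and all the $p^k$ are twice differentiable, that $K\ge0$ satisfies (4) for all $k$, and that all the $p^k$ have Lipschitz constant $L_p$. Then, for every $r>1$, Algorithm 2 satisfies*

$$0\le\min_{z\in S^k}f(z)-f(x^*)\le 2L_pd_k+Kd_k^2\longrightarrow0. \tag{6}$$

*The same holds if the adjustment is omitted.*

*Proof* Take $y\in S^k$ with $\|x_k-y\|=d_k$. By Lemmas 2 and 3,

$$\begin{aligned} f(y)=p^k(y)&\le p^k(x_k)+L_pd_k\\ &=s^k(x_k)+Ke^k(x_k)+L_pd_k\\ &\le f(x^*)+2L_pd_k+Kd_k^2 .\end{aligned}$$

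By Lemma 4, $d_k\to0$. □

**Remark 1** Inequality (6) is a termination certificate whose coefficients involve neither $r$ nor the shape of $L$. It also gives a rate. If $L$ has $N$ faces, counting $L$ itself, a comparison of volumes in the proof of Lemma 4 shows that $\delta_k\ge\varepsilon$ for at most $N(1+2D/\varepsilon)^n$ indices $k$. The error in (6) is nonincreasing in $k$, so by (5) it is $O(k^{-1/n})$.

## 4 Allowing $K$ to adapt

Algorithm 4 of [3] replaces $K$ by a target value $y_0$, and searches with

$$s_a^k(x)=\frac{p^k(x)-y_0}{e^k(x)}.$$

Its analysis does not assume that $x_k$ is an exact minimizer, but only the conditions numbered (57) there. We therefore take those conditions as the definition.

**Algorithm 3** *Fix $y_0\in\mathbb R$, and let $\hat x_T^k$ maximize $e^k$ over the simplex $T$. Proceed as in Algorithm 2, including the adjustment, but in step 2 accept any $x_k\in L$ for which either*

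$$p^k(x_k)\le y_0, \tag{7a}$$

*or*

$$e^k(x_k)>0\quad\text{and}\quad s_a^k(x_k)\le s_a^k(\hat x_T^k)\ \text{ for every simplex }T. \tag{7b}$$

Lemma 4 still applies. Lemma 3 used minimality, and must be replaced by an estimate that comes from the adjustment.

### 4.1 Bounding the uncertainty on a well-situated set

With the adjustment, every $S^k$ is well situated. Indeed, every projection from a vertex of $L$ is incomplete, every other datapoint is well situated when it is added, and enlarging $S$ only makes (2) harder to satisfy.

Let $\eta$ be the smallest nonzero distance from a vertex of $L$ to a hyperplane $H_i$. Put $\kappa=D/\eta\ge1$, which is the aspect ratio of [3], and $\mu=1+(n+r)\kappa$. In the next two lemmas, $S$ is a well-situated set containing the vertices of $L$. The first is a variant of Lemma 9 of [3].

**Lemma 5** *Suppose that $P\in S$, $w\in L$, $P\notin F(w)$, and $\sigma=\|w-P\|<\eta$. Then some $V\in S$ satisfies $\dim F(V)<\dim F(P)$ and $\|w-V\|\le\mu\sigma$.*

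*Proof* Choose $i\in A_a(w)\setminus A_a(P)$, and run the projection of $P$ onto $H_i$. The distance to $H_i$ is affine on $L$. It is at most $\sigma$ at $P$, and each move decreases it.

Write $P^j$ as a convex combination of the vertices of $F(P^j)$. The vertices off $H_i$ carry total weight at most $\sigma/\eta<1$. Thus some vertex of $F(P^j)$ lies in $H_i$, and hence in $E^j$. Transferring to that vertex all the weight off $H_i$ produces a point $W^j\in E^j$ with $\|P^j-W^j\|\le\kappa\sigma$. In particular, $\|P^j-R^j\|\le\kappa\sigma$ at every move.

Since each $E^j$ contains a vertex, the projection can end in only two ways.

- It stops because $F(P^j)$ is an edge. As $P^j\notin H_i$, just one endpoint of this edge lies in $H_i$, and $W^j$ is that endpoint. Take $V=W^j$.
- It is complete. As $P$ is well situated, (2) fails for some $j$ and some $V\in S\cap E^j$.

In both cases $V\in S\cap E^j$ and $\|P^j-V\|\le r\kappa\sigma$. Hence $A_a(V)\supseteq A_a(P)\cup\{i\}$, and

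$$\|w-V\|\le\|w-P\|+\|P-P^j\|+\|P^j-V\|\le\sigma+n\kappa\sigma+r\kappa\sigma.\qquad\square$$

**Lemma 6** *There is a constant $C$, depending only on $L$ and $r$, such that $e(x)\le C\|x-P\|$ for all $x\in L$ and $P\in S$.*

*Proof* Define an increasing sequence by $C_0=\kappa D$ and $C_q=\mu C_{q-1}+D$. We prove the bound with constant $C_q$ by induction on $q=\dim F(P)$, and then take $C=C_n$.

The case $x=P$ is trivial. Otherwise, let $w$ be the last feasible point of the ray from $P$ through $x$. The constraint that stops the ray is not active at $P$, so $P\notin F(w)$. Put $\sigma=\|w-P\|$. Since $h_P$ is convex and vanishes at $P$,

$$\frac{e(x)}{\|x-P\|}\le\frac{h_P(x)}{\|x-P\|}\le\frac{h_P(w)}{\sigma}=\frac{e(w)}{\sigma}+\sigma. \tag{8}$$

Suppose that $\sigma\ge\eta$, which is always so when $q=0$. Lemma 1 gives $h_P\le D^2$ on $L$, so the right side of (8) is at most $D^2/\eta=C_0$.

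If $\sigma<\eta$, take $V$ from Lemma 5. By induction, $e(w)\le C_{q-1}\|w-V\|\le\mu C_{q-1}\sigma$, so the right side of (8) is at most $C_q$. □

### 4.2 Convergence of Algorithm 3

The following result contains Theorems 5 and 6 of [3], and does not need their differentiability assumptions.

**Theorem 2** *Suppose that $f$ is continuous and that all the $p^k$ have Lipschitz constant $L_p$. Then, for every $r>1$ and $y_0\in\mathbb R$, Algorithm 3 satisfies*

$$\lim_{k\to\infty}\ \min_{z\in S^k}f(z)\le\max\{f(x^*),y_0\}.$$

*In particular, the limit is $f(x^*)$ whenever $y_0\le f(x^*)$.*

*Proof* The limit exists by monotonicity. Fix a vertex $v$ of $L$ and put $B=|f(v)-y_0|+L_pD$, so that $p^k-y_0\le B$ on $L$ for all $k$.

Suppose that $e^k(x^*)>0$. A simplex $T$ containing $x^*$ then has $s_a^k(\hat x_T^k)\le B/e^k(x^*)$. Since $e^k\ge0$, either alternative in (7) gives

$$p^k(x_k)-y_0\le B\,e^k(x_k)/e^k(x^*).$$

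Using a datapoint at distance $d_k$ from $x_k$, together with Lemma 6, we obtain

$$\min_{z\in S^k}f(z)-y_0\le\Big(L_p+\frac{BC}{e^k(x^*)}\Big)d_k. \tag{9}$$

Let $\gamma$ be the distance from $x^*$ to $\bigcup_kS^k$. If $\gamma=0$, the limit is $f(x^*)$ by continuity. If $\gamma>0$, then $h_{x^*}\ge\gamma^2$ at every datapoint, so Lemma 1 gives $e^k(x^*)=h_{x^*}(x^*)\ge\gamma^2$ for all $k$. The right side of (9) then tends to zero by Lemma 4. □

**Remark 2** The proofs in [3] also give error bounds in terms of $\bar\delta_k=\operatorname{dist}(x_k',S^k)$. When the adjustment is used, bounds of the same form follow here, with different constants.

Start from a datapoint nearest to $w=x_k'$, and apply Lemma 5 for as long as it applies, which is at most $n$ times. The last datapoint is within $\mu^n\bar\delta_k$ of $w$. Either it lies in $F(w)$, or $\mu^n\bar\delta_k\ge\eta$. In the second case, any vertex of $F(w)$ is within $D\le\kappa\mu^n\bar\delta_k$ of $w$. Hence, by (5),

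$$d_k\le\rho\,\kappa\,\mu^n\,\bar\delta_k .$$

Since $d_k\le D$, the error in (6) is therefore $O(\bar\delta_k)$.

For Algorithm 3, suppose in addition that $f$ is twice differentiable with $\lambda_{\max}(\nabla^2f)\le2K_f$ for some $K_f>0$. Put $g_k=\min_{S^k}f-\max\{f(x^*),y_0\}$. The argument of Lemma 2, applied to the affine interpolant of $f$ on a simplex containing $x^*$, gives $g_k\le K_fe^k(x^*)$. If $g_k>0$, then (9) yields $g_k^2\le L_pd_kg_k+BCK_fd_k$. Thus

$$g_k\le L_pd_k+\sqrt{BCK_f\,d_k}=O\big(\bar\delta_k^{1/2}\big).$$

## 5 Conclusions

For uniformly Lipschitz interpolants on a polytope, the convergence theorems of [3] have been proved without estimating a circumradius.

- For constant $K$ satisfying (4), convergence follows from the convexity of $e(x)+\|x-y\|^2$, one feasible step beyond the minimizer, and the finiteness of the set of faces (Theorem 1).
- Under the same hypotheses the boundary adjustment may be omitted. The strawman algorithm of [3], whose convergence was established there only if the circumradii stay bounded, thus converges without that condition. This conclusion relies on exact minimization of the search function, and says nothing about numerical conditioning.
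- For adaptive $K$, with the adjustment and the inexact search (7), the best value of any continuous objective tends to a limit no greater than $\max\{f(x^*),y_0\}$ (Theorem 2).
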